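# A SHORT PROOF OF THE COMPLETENESS THEOREM FOR FIVE ATTENTION INVARIANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent completeness theorem relates the cost of attention and state-space architectures to five invariants. Each invariant obstructs a class of tasks, and together they suffice for associative recall, indexing, averaging and counting. We give a short proof of the whole theorem. Its main tool is one layer in which each position attends to a neighbor on the Boolean cube. One such layer retrieves a value. A logarithmic stack delivers every value to the last position with a fixed coefficient of at least one half, and dividing by these coefficients in the embedding gives the exact sum. This replaces the random codes, rotary encodings, window bookkeeping and multi-layer error analysis of the original proof. It also makes counting by causal softmax exact, where the original construction was approximate.

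## 1 INTRODUCTION

Anonymous (2027), which we call *the source*, compares attention mechanisms and recurrences through five quantities.

- Kernel-rank (KRank) is the dimension of a feature space for the scores.
- Piecewise-degree (PDeg) is the number of positions that influence the output locally.
- Boundedness (Bound) is the largest attainable output.
- Symmetry (Sym) is the group of reorderings that the architecture cannot detect.
- Recurrent-state (State) is the dimension of a recurrence's memory.

Its main theorem has a lower-bound half and a constructive half. The most intricate arguments are in the constructive half, which develops separate machinery for soft retrieval, hard summation and causal softmax summation. We show that one layer does all three jobs.

### 1.1 Our Results

We prove the following statement, which is Theorem 1.1 of the source. Sections 2 to 4 supply all definitions. Informally, $\mathcal I(A;C)$ is the amount of the invariant $\mathcal I$ available to an architecture $A$ at cost $C$, and $\mathcal I(T)$ is the amount that a task $T$ demands. The notation $\tilde O$ suppresses factors polylogarithmic in the length $n$.

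**Theorem 1.1 (Completeness theorem).** *Let $A$ be a standard architecture.*

*(i) Soundness. Let $\mathcal I$ be one of the five invariants and let $T\in\mathcal T_{\mathcal I}$. If a model of $A$ of cost at most $C$ realizes $T$ to error $\epsilon<1/2$, then $\mathcal I(A;C)\ge\mathcal I(T)$. For* KRank*, the model must have depth one, or be layered with a split input to its distinguished layer. For* PDeg*, the realization must be exact. For* State*, a recurrent model is a single recurrence.* Bound *and* Sym *carry no restriction.*

*(ii) Sufficiency. Let $T$ be a canonical task, and let $A$ be a row of Table 1 whose read position sees the whole input. If $\mathcal I(A;C)\ge\mathcal I(T)$ for all five invariants, then $A$ realizes $T$ at cost $\tilde O(C)$. For retrieval by the softmax and sigmoid rows, and for counting by causal softmax, every error $\epsilon\ge e^{-\mathrm{polylog}(n)}$ is attained. All other realizations are exact.*

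*(iii) Witness. Let $T$ be canonical, and let $A_1,A_2$ be two such rows with a common mask. Assume that $A_1$ has a realization of cost $C_1$ covered by (i) on every axis, and that $A_2$ needs cost $\omega(\tilde O(C_1))$ at the tolerance of (ii). Then for every large $n$ there is an invariant with $\mathcal I(A_2;C_1)<\mathcal I(T)\le\mathcal I(A_1;C_1)$.*

Our proof also removes the exception for causal softmax counting (Theorem 4.2).

### 1.2 Our Techniques

Give the positions distinct binary addresses. For each bit, there is a layer in which a position attends almost entirely to the position whose address differs from its own in that bit alone (Lemma A.2). The logits are negative Hamming distances, and the same logits serve softmax, hard, average-hard and sigmoid attention. For retrieval, we place the query next to its key on the cube.

For summation, we run one layer per bit. Some positions lack a visible neighbor, and soft attention leaks weight, so the stack does not compute the sum. It does compute a fixed linear form $\sum_j\gamma_jz_j$ in the embedded values $z_j$. All weights are nonnegative, so a single path through the cube proves $\gamma_j\ge1/2$. We then embed $v_j$ as $z_j=v_j/\gamma_j$. This one division corrects for leakage, ties, the causal mask and lengths that are not powers of two.

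For soundness we retain the source's ideas, and merge its rank arguments into one use of rank–nullity (Lemma A.1). No result of the source is assumed. Remark C.1 compares the two proofs step by step.

### 1.3 Other Related Work

The source contains the only earlier proof of Theorem 1.1 that we know. Its interpolation, recurrence and constant-score constructions were already elementary, and we reprove them in shortened form.

Binary addresses serve as attention pointers in Giannou et al. (2023). Bhattamishra et al. (2024) use nearly orthogonal vectors for indexing, as the source does. Summing along one cube direction at a time is classical in parallel computation (Leighton, 1992), and Liu et al. (2023) implement logarithmic-depth prefix computations in transformers. Wang et al. (2022) use the cube as an attention graph. Takashita (2026) uses one direction per layer as a substitute for attention, including under a causal restriction.

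The usual passage from hard to soft attention bounds the difference between the two computations (Sanford et al., 2024; Yang et al., 2024). We use only the standard one-layer estimate. The dimension limit on linear-attention recall appears in Schlag et al. (2021). Kozachinskiy et al. (2026) prove multi-layer indexing lower bounds in a different model.

## 2 PRELIMINARIES

The definitions in Sections 2 to 4 are those of the source. We write $[n]=\{1,\dots,n\}$ and use $e_j$ for standard basis vectors. Task sizes are at least $2$, and budgets are at least $1$.

### 2.1 The Single-Head Attention Layer

On tokens $x_1,\dots,x_n\in\mathbb R^d$, a layer outputs $\sum_jG_{ij}W_Vx_j$ at position $i$. A residual connection adds $x_i$ to this output. The weights are
$$G_{ij}=\sigma(W_Qx_i,W_Kx_j)/Z_i$$
when $i$ sees $j$, and zero otherwise. Here $\sigma$ is the score functional, and $Z_i$ is either $1$ or the sum of the visible scores. A fixed mask determines what $i$ sees: everything (bidirectional), all $j\le i$ (causal), or all $j$ within a given distance (window).

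Call $s_{ij}=\langle W_Qx_i,W_Kx_j\rangle$ the *logit*. The named score functionals give the following weights on visible positions.

- *Softmax:* weights proportional to $e^{s_{ij}}$ and summing to one.
- *Hard:* weight one on a maximizer of $s_{ij}$, chosen by a rule that reads only $i$ and the set of maximizers.
- *Average-hard:* the uniform distribution on the maximizers.
- *Sigmoid:* $G_{ij}=1/(1+e^{-s_{ij}})$.
- *Polynomial of degree $p$:* $G_{ij}=\langle\phi(W_Qx_i),\phi(W_Kx_j)\rangle$, where the model chooses a polynomial map $\phi$ of degree at most $p$.

A layer with $H$ heads runs $H$ such maps of width $d/H$ and adds their results through output matrices $O_h$. A *model* consists of an embedding, $L$ layers and a token-wise readout.

All models obey the *norm convention*. Parameter matrices have operator norm $O(1)$. Embedded tokens have norm at most a polylogarithm $P(n)$, which may depend on the tolerance regime. On the vectors a model produces, the readout's magnitude is at most a constant times the largest coordinate magnitude, plus $P(n)$. These bounds are fixed once, large enough to admit the constructions.

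### 2.2 Realization and Parameter Cost

Write $F(x)$ for a model's output at the read position. The model *realizes $T$ to error $\epsilon$* if $\|F(x)-T(x)\|_\infty\le\epsilon$ for all inputs $x$, and *exactly* if $\epsilon=0$. The model may depend on the length. Its *cost* is $L(d^2+d_h^2)$, where $d_h$ is the recurrent state dimension, or zero for attention.

A realization is *layered* if it has a distinguished layer with two properties. That layer's input at each position is a fixed function of the token there, and its output at the read position determines $F$.

### 2.3 Tasks

There are four *canonical tasks*, all read at the last position.

- $\mathrm{AR}_N$ presents $N$ tokens $(k_j,v_j)$ and then a query token $q\in[N]$. The keys enumerate $[N]$, the values lie in $[-1,1]$, and the target is the value with key $q$.
- $\mathrm{Index}_N$ presents $v_1,\dots,v_N\in[-1,1]$ and then $q\in[N]$. The target is $v_q$.
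- $\mathrm{Avg}_n$ asks for the mean of $v\in[-1,1]^n$.
- $\mathrm{Count}_n$ asks for the sum of $v\in[0,1]^n$.

We call the first two *retrieval* and the last two *aggregation*.

More generally, a *linear-retrieval task* has keys $K$, values $v$ ranging over the whole cube $[-1,1]^n$, and a query $q$. It is read at a query token, which carries no value, and its target has the form $\langle c(K,q),v\rangle$. Its *rank* $r$ is the maximum over $K$ of the dimension spanned by the vectors $c(K,q)$ for admissible $q$. It has *retrieval type* if, for some $K$, these vectors include $r$ distinct standard basis vectors.

Such tasks use a *split embedding*. A key-value token becomes $u_j+v_jw$, where $u_j$ is independent of the values, $w$ is fixed, and $W_Qw=W_Kw=0$ in every head. The matrices of a recurrence likewise do not read the values.

### 2.4 The Standard Architecture Class

A *standard architecture* specifies a score functional, a mask, an embedding class, a readout class and a stacking rule. An embedding reads one token and its position, and is real-analytic in the token's real coordinates. Readouts are linear maps or feedforward (ReLU) networks of width $O(d)$. The stack is either a sequence of attention layers with optional residual connections, or one recurrence
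$$h_0=0,\qquad h_t=R_th_{t-1}+E_tx_t\in\mathbb R^{d_h},$$
whose readout receives $(h_t,x_t)$. A linear state-space model (SSM) has fixed $R_t,E_t$. A selective one may choose them from the current token's key channel. The source also imposes a regularity condition on $\sigma$, which our proof does not need.

**Table 1.** The rows of the theorem. NoPE embeddings do not read the position. The PDeg and Bound entries are omitted because we never use them.

| Row | Mask | KRank | Sym | State |
|---|---|---|---|---|
| Softmax, hard, average-hard, sigmoid | bidirectional | $\infty$ | $\{e\}$ | $\infty$ |
| Polynomial of degree $p$ | bidirectional | $\binom{d+p}{p}$ | $\{e\}$ | $\infty$ |
| NoPE softmax | bidirectional | $\infty$ | $S_n$ | $\infty$ |
| Sliding-window softmax | window | $\infty$ | $\{e\}$ | $\infty$ |
| Causal softmax | causal | $\infty$ | $\{e\}$ | $\infty$ |
| Linear SSM, selective SSM | causal | $\infty$ | $\{e\}$ | $d_h$ |

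A window through which the last position sees the first is the bidirectional mask. The sliding-window row therefore needs no separate treatment in parts (ii) and (iii).

## 3 THE FIVE STRUCTURAL INVARIANTS

**Definition 3.1 (Invariants of architectures and tasks).** Fix the width, depth, head count and state dimension of $A$.

- $\mathrm{KRank}(A)$ is the least dimension $s$ of a feature space through which every model's kernel factors. The score of head $h$ between tokens $x$ and $y$ then has the form $\langle\phi_h(x),\phi'(y)\rangle$ in $\mathbb R^s$ (see Remark C.2). For polynomial attention, $s=\binom{d+p}{p}$, with $\phi'(y)$ listing the monomials of degree at most $p$. Hard, average-hard and recurrent rows are assigned $\infty$. For a linear-retrieval task, $\mathrm{KRank}(T)$ is its rank.

- For each choice of discrete content, regard inputs as points of some $\mathbb R^t$. A *basic set* is defined by finitely many conditions $f=0$ or $g>0$, with $f,g$ real-analytic on $\mathbb R^t$. Then $\mathrm{PDeg}(A)$ is the least $k$ such that every model's domain has a finite cover by basic sets, on each of which $F$ is a function of at most $k$ positions. A task *depends on position $j$ at $x$* if arbitrarily small changes at $j$ alone can alter $T(x)$. The value $\mathrm{PDeg}(T)$ is the largest $k$ such that $T$ depends on at least $k$ positions at every point of some nonempty open set.

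- $\mathrm{Bound}(A)$ is the supremum of output magnitudes under the norm convention, and $\mathrm{Bound}(T)=\sup_x\|T(x)\|_\infty$.

- Let $S_n$ denote the group of permutations fixing the read position. Then $\mathrm{Sym}(A)$ is the subgroup under which all models of $A$ are equivariant, and $\mathrm{Sym}(T)$ is the subgroup leaving $T$ unchanged.

- $\mathrm{State}(A)$ is $d_h$ for a recurrence and $\infty$ otherwise. For a linear-retrieval task read at its last position, $\mathrm{State}(T)$ is its rank.

The aggregation tasks are assigned $\mathrm{KRank}=\mathrm{State}=1$.

**Definition 3.2 (Profile at a budget).** For the four numerical invariants, $\mathcal I(A;C)$ is the supremum over resource settings of cost at most $C$, with $\sup\emptyset=0$. The symmetry group does not depend on $C$. The *gate* of $\mathcal I$ is the condition $\mathcal I(A;C)\ge\mathcal I(T)$, and $<$ denotes its failure. For Sym the gate means $\mathrm{Sym}(A)\subseteq\mathrm{Sym}(T)$. For Bound it means $\mathrm{Bound}(A;C)>\mathrm{Bound}(T)-1/2$.

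## 4 THE COMPLETENESS THEOREM

**Definition 4.1 (The five separation classes).**

- $\mathcal T_{\mathrm{KRank}}$ consists of the linear-retrieval tasks under a split embedding, required to have retrieval type when $\epsilon>0$.
- $\mathcal T_{\mathrm{State}}$ consists of those tasks in $\mathcal T_{\mathrm{KRank}}$ that are read at the last position and whose coefficient vectors are supported before the first query token.
- $\mathcal T_{\mathrm{PDeg}}$ consists of the tasks whose real coordinates range, for each discrete content, over a product of nondegenerate intervals.
- $\mathcal T_{\mathrm{Bound}}$ consists of the tasks, defined at all lengths, whose range outgrows every polylogarithm.
- $\mathcal T_{\mathrm{Sym}}$ consists of the tasks with $\mathrm{Sym}(T)\ne S_n$ such that $\sup_x\|T(x)-T(\pi x)\|_\infty\ge1$ for every $\pi\in S_n\setminus\mathrm{Sym}(T)$.

We prove the theorem in the following form.

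**Theorem 4.2 (Completeness theorem, with explicit overhead).** *All three parts of Theorem 1.1 hold. In part (ii), the cost is $O(C\log^3n)$ with an absolute constant, and aggregation is exact on every row. Aggregation needs no gate, and retrieval needs only the gates of* KRank*,* Sym *and* State*.*

Proof in Section B.

## REFERENCES

Anonymous. Five invariants govern attention expressivity: A completeness theorem. Submission to *ICLR*, 2027.

Satwik Bhattamishra, Michael Hahn, Phil Blunsom, and Varun Kanade. Separations in the representational capabilities of transformers and recurrent architectures. In *NeurIPS*, 2024.

Angeliki Giannou, Shashank Rajput, Jy-yong Sohn, Kangwook Lee, Jason D. Lee, and Dimitris Papailiopoulos. Looped transformers as programmable computers. arXiv:2301.13196, 2023.

Alexander Kozachinskiy, Vicente Opazo, and Felipe Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.

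F. Thomson Leighton. *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann, 1992.

Bingbin Liu, Jordan T. Ash, Surbhi Goel, Akshay Krishnamurthy, and Cyril Zhang. Transformers learn shortcuts to automata. In *ICLR*, 2023.

Clayton Sanford, Daniel Hsu, and Matus Telgarsky. Transformers, parallel computation, and logarithmic depth. In *ICML*, 2024.

Imanol Schlag, Kazuki Irie, and Jürgen Schmidhuber. Linear transformers are secretly fast weight programmers. In *ICML*, 2021.

Yoshiaki Takashita. Reaching every position without searching: Rotating sparse wiring on the hypercube as a substitute for attention. arXiv:2609.18145, 2026.

Yuxin Wang et al. What dense graph do you need for self-attention? arXiv:2205.14014, 2022.

Andy Yang, Lena Strobl, David Chiang, and Dana Angluin. Simulating hard attention using soft attention. arXiv:2412.09925, 2024.

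## A THE MACHINERY OF THE PROOF

The proof uses two lemmas and two constructions. All four are proved in Section B.

### A.1 The Rank Obstruction

Let a model realize $T\in\mathcal T_{\mathrm{KRank}}$ to error $\epsilon<1/2$, and let $r$ be the rank of $T$. Fix keys $K$ and queries $q_1,\dots,q_r$ whose coefficient vectors $c_1,\dots,c_r$ are independent. When $\epsilon>0$, choose them to be standard basis vectors. Put $V=\operatorname{span}(c_1,\dots,c_r)$.

**Lemma A.1 (Linear bottleneck).** *Let $\Gamma:V\to\mathbb R^s$ be linear. If each $F(K,v,q_i)$ is a function of $\Gamma v$ on $V\cap[-1,1]^n$, then $s\ge r$.*

### A.2 The Neighbor Layer

Give $n$ positions distinct addresses $a_1,\dots,a_n\in\{0,1\}^m$. Two positions are *$\ell$-neighbors* if their addresses differ in bit $\ell$ alone. For $\delta\in(0,1]$, set
$$\lambda=\ln(2n/\delta),\qquad u(a)=\sqrt\lambda\,(a,\mathbf 1-a)\in\mathbb R^{2m}.$$

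**Lemma A.2 (Neighbor layer).** *Take softmax, hard, average-hard or sigmoid attention, under the bidirectional or causal mask. For each $\ell\in[m]$ there is a residual layer of width $2m+1$ that acts by*
$$(u(a_i),z_i)\longmapsto\big(u(a_i),\,z_i+(M_\ell z)_i\big),$$
*where $M_\ell$ is entrywise nonnegative and independent of $z$. If $i$ sees an $\ell$-neighbor $j$, then row $i$ of $M_\ell$ is within $\delta$ of $e_j$ in the $1$-norm. For hard and average-hard attention that row equals $e_j$. The parameter matrices do not depend on the addresses and have norm at most $2$, and $W_Q,W_K$ annihilate the last coordinate.*

We always use $m=O(\log n)$, $|z_i|\le2$ and $\delta\ge e^{-\mathrm{polylog}(n)}$. The squared token norm $\lambda m+z_i^2$ is then polylogarithmic, as the norm convention requires.

### A.3 The Two Constructions

In this subsection, a row is one allowed in Theorem 1.1(ii).

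**Proposition A.3 (Summation).** *Every row computes $\sum_jv_j$ exactly on $[-1,1]^n$ at cost $O(\log^3n)$, with a linear readout of norm at most $1$.*

**Proposition A.4 (Retrieval).** *The task $\mathrm{AR}_N$ is realized as follows.*

*(a) The non-polynomial attention rows realize it at cost $O(\log^2N)$, to every error $\epsilon\ge e^{-\mathrm{polylog}(N)}$. Hard and average-hard attention are exact.*

*(b) The polynomial row realizes it exactly at cost $(d+1)^2$ whenever $\binom{d+p}{p}\ge N$.*

*(c) The recurrent rows realize it exactly at cost $O(N^2\log^2N)$.*

*The same holds for $\mathrm{Index}_N$ on every row except NoPE.*

## B PROOFS

**Proof of Lemma A.1.** If $s<r$, choose $v\in\ker\Gamma$ with $\|v\|_\infty=1$. The value vectors $v$ and $0$ give the same output at each query $q_i$, so $|\langle c_i,v\rangle|\le2\epsilon$ for all $i$. If $\epsilon=0$, then $v\in V$ is orthogonal to $V$, so $v=0$. If $\epsilon>0$, these inner products include every nonzero coordinate of $v$, so $\|v\|_\infty\le2\epsilon<1$. Both conclusions contradict the choice of $v$. □

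**Proof of Lemma A.2.** Write a token as $(y,y',z)$ with $y,y'\in\mathbb R^m$. Let $W_Q$ exchange $y_\ell$ with $y'_\ell$ and erase $z$. Let
$$W_K(y,y',z)=(-y',-y,0),\qquad W_V(y,y',z)=(0,0,gz),$$
where $g=2$ for sigmoid and $g=1$ otherwise. The layer has the stated form, with $M_\ell=gG$.

Let $b$ be $a_i$ with bit $\ell$ flipped. The logit from $i$ to a position $k$ is
$$s_{ik}=-\lambda\big(\langle b,\mathbf 1-a_k\rangle+\langle\mathbf 1-b,a_k\rangle\big)=-\lambda\|b-a_k\|_1.$$
It is $0$ at the neighbor $j$ and at most $-\lambda$ elsewhere.

Both hard rules therefore give the row $e_j$. For softmax, $Z_i\ge1$, so the weights off $j$ total at most $ne^{-\lambda}$, and the distance to $e_j$ is twice that total. For sigmoid, the entry of $2G$ at $j$ is $1$, and each other entry is at most $2e^{-\lambda}$. In both soft cases the distance is at most $2ne^{-\lambda}=\delta$. □

**Proof of Proposition A.3.** *Softmax, causal softmax, hard, average-hard and sigmoid.* Put $m=\lceil\log_2n\rceil$ and $\delta=1/(2m)$. Give position $j$ the binary expansion of $n-j$ as its address, and apply the neighbor layers $\ell=1,\dots,m$. The last coordinate at position $n$ becomes $\sum_j\gamma_jz_j$, where
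$$\gamma_j=\big[(I+M_m)\cdots(I+M_1)\big]_{nj}$$
does not depend on $z$.

To bound $\gamma_j$ from below, start at $j_0=j$ and obtain $j_\ell$ from $j_{\ell-1}$ by setting address bit $\ell$ to zero. Clearing a bit cannot increase the encoded number, so these positions exist and
$$j=j_0\le j_1\le\dots\le j_m=n.$$
If $j_\ell=j_{\ell-1}$, then the $(j_\ell,j_{\ell-1})$ entry of $I+M_\ell$ is at least $1$. Otherwise $j_{\ell-1}$ is an earlier $\ell$-neighbor of $j_\ell$. It is visible under either mask, so the entry is at least $1-\delta$. Every term in the expansion of the matrix product is nonnegative, and this path alone gives
$$\gamma_j\ge(1-\delta)^m\ge1-m\delta=\tfrac12.$$
Embed position $j$ with $z_j=v_j/\gamma_j\in[-2,2]$, an expression that involves only $j$ and $v_j$. Reading the last coordinate returns exactly $\sum_jv_j$. The cost is $m(2m+1)^2$.

*The remaining rows.* A recurrence uses $h_t=h_{t-1}+v_t$. For polynomial and NoPE attention, embed $(v_j,0)$ and apply a residual layer with $W_Q=W_K=0$ and $W_V(y,z)=(0,y)$. The polynomial row, with $\phi\equiv1$, now has the sum in its second coordinate. NoPE has the mean there at every position. It doubles this coordinate $m$ times by uniform layers with $W_V(y,z)=(0,z)$, and its readout multiplies by $n/2^m\le1$. □

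**Proof of Proposition A.4.** Put $m=\lceil\log_2N\rceil+1$, and let $b(k)$ be the $(m-1)$-bit expansion of $k-1$. Assign addresses and values by
$$a_j=(b(k_j),1),\quad z_j=v_j\quad(j\le N),\qquad a_{N+1}=(b(q),0),\quad z_{N+1}=0.$$
The addresses are distinct and depend on token content alone. The $m$-neighbor of the query is the position $j^*$ with key $q$.

(a) Apply the neighbor layer for bit $m$, and read the last coordinate. With $\delta=\min(\epsilon,1)$, the output differs from $v_{j^*}$ by at most $\delta\|z\|_\infty\le\epsilon$. For the two hard rules it equals $v_{j^*}$, and we may take $\delta=1$.

(b) Let $\chi(y)$ list the monomials of degree at most $p$ in $y\in\mathbb R^d$. No nonzero polynomial vanishes on the unit ball, so the vectors $\chi(y)$ with $\|y\|\le1$ span a space of dimension $\binom{d+p}{p}\ge N$. Choose independent vectors $\chi(y_1),\dots,\chi(y_N)$ among them, and a linear map $\Lambda$ with $\Lambda\chi(y_k)=e_k$.

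Embed $(k,v)$ as $(y_k,v)$ and the query as $(y_q,0)$. Let $W_Q$ and $W_K$ erase the last coordinate, let $W_V$ keep only that coordinate, and put $\phi(y,z)=\Lambda\chi(y)$. The score of key $k$ is $\langle e_q,e_k\rangle$, and the query's own value is zero. One layer thus returns $v_{j^*}$.

(c) Embed position $j$ as $(a_j,z_j)$. Give the state $N+1$ slots of size $m+1$. Let $R$ shift the slots by one and let $E$ write the current token into the first. These fixed maps are allowed in both recurrent rows, and the final state lists all the tokens.

For $j\le N$, the number $D_j=\|a_j-a_{N+1}\|_1-1$ is zero at $j^*$ and at least $1$ elsewhere. Hence
$$v_{j^*}=\sum_{j\le N}\big[\operatorname{relu}(z_j-D_j)-\operatorname{relu}(-z_j-D_j)\big].$$
Since $|t|=\operatorname{relu}(t)+\operatorname{relu}(-t)$, this is a ReLU readout of width $O(Nm)$. Its value is a coordinate of the state, so it obeys the norm convention. Pad the embedding with zeros to $d=d_h=(N+1)(m+1)$. The readout then has width $O(d)$, and the cost is $O(N^2\log^2N)$. (The selective row can keep a linear readout instead. It writes $v_j$ into coordinate $k_j$ of an $N$-dimensional state with $R_t=I$, and applies $R_{N+1}=e_1e_q^\top$ at the query.)

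All these embeddings are split. For $\mathrm{Index}_N$, an embedding that reads positions supplies the keys $k_j=j$ itself. □

**Proof of Theorem 4.2.** *Part (i).* The realizing model has cost at most $C$, so it suffices to prove each gate at that model's resource setting. An infinite invariant requires no proof.

KRank. Let $s=\mathrm{KRank}(A)$, and take $K$, $q_i$ and $V$ from Section A.1. Consider the only layer, or the distinguished layer of a layered realization. Its input is split, so its scores and normalizers are independent of $v$. So is its input $x_\rho$ at the read position. Define
$$\Gamma v=\sum_jv_j\phi'(u_j)\in\mathbb R^s,$$
summing over the key-value positions visible from the read position. The part of head $h$'s output that involves $v$ is
$$Z_{\rho,h}^{-1}\,\langle\phi_h(x_\rho),\Gamma v\rangle\,O_hW_V^{(h)}w.$$
For each query, the layer's output at the read position is therefore a function of $\Gamma v$, and so is $F$. Lemma A.1 gives $s\ge r$.

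State. Before the first query token, $K$ fixes all the matrices $R_t,E_t$. The state just before that token is thus $h^\circ+\Gamma v\in\mathbb R^{d_h}$, where $\Gamma$ is linear and neither $h^\circ$ nor $\Gamma$ depends on $q$. Vectors in $V$ vanish on the remaining positions. For each query, $F$ is therefore a function of $\Gamma v$ on $V\cap[-1,1]^n$. Lemma A.1 gives $d_h\ge r$.

PDeg. Let $U$ be a nonempty open set throughout which $T$ depends on at least $\mathrm{PDeg}(T)$ positions, and take the model's finite cover by basic sets. By the identity theorem, a nonzero real-analytic function on $\mathbb R^t$ has a closed zero set with empty interior. Each basic set is consequently nowhere dense, unless all its equations are trivial, in which case it is open. Finitely many nowhere dense sets cannot cover $U$, so some open member $B$ of the cover meets $U$. On the open set $B\cap U$, the function $T=F$ is determined by at most $\mathrm{PDeg}(A)$ positions, and so depends on no others. Hence $\mathrm{PDeg}(T)\le\mathrm{PDeg}(A)$.

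Bound. We have $\mathrm{Bound}(T)\le\sup_x\|F(x)\|_\infty+\epsilon<\mathrm{Bound}(A)+1/2$.

Sym. A permutation $\pi\in\mathrm{Sym}(A)$ fixes the read position, so $F(\pi x)=F(x)$. Thus $\sup_x\|T(x)-T(\pi x)\|_\infty\le2\epsilon<1$, which forces $\pi\in\mathrm{Sym}(T)$.

*Part (ii).* Proposition A.3 realizes $\mathrm{Count}_n$ exactly, and dividing its readout by $n$ realizes $\mathrm{Avg}_n$. Since $C\ge1$, the cost is $O(C\log^3n)$ without any gate.

Both retrieval tasks have coefficient vectors $e_1,\dots,e_N$, supported before the query. They therefore lie in $\mathcal T_{\mathrm{KRank}}\cap\mathcal T_{\mathrm{State}}$ and have rank $N$. The task $\mathrm{AR}_N$ is invariant under every reordering of its key-value tokens, so its Sym gate always holds. For $\mathrm{Index}_N$, a permutation moving position $i$ changes the target at $v=e_i$, $q=i$ from $1$ to $0$. This task thus lies in $\mathcal T_{\mathrm{Sym}}$ and has the trivial group.

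The Sym gate consequently excludes NoPE on $\mathrm{Index}_N$, and Proposition A.4 covers every other case. A setting of cost at most $C$ has $d,d_h\le\sqrt C$. On the polynomial row, the KRank gate lets us apply (b) with $d=\lfloor\sqrt C\rfloor$, at cost at most $4C$. On a recurrent row, the State gate gives $N^2\le C$, so (c) costs $O(C\log^2N)$. On the other rows, (a) costs $O(\log^2N)$.

*Part (iii).* For all large $n$, the row $A_2$ has no realization at the cost that part (ii) would give from the budget $C_1$. By what we just proved, $T$ is a retrieval task, and $A_2$ fails a gate $\mathcal I\in\{\mathrm{KRank},\mathrm{State},\mathrm{Sym}\}$ at $C_1$. In each case $T\in\mathcal T_{\mathcal I}$, because the Sym gate can fail only for indexing. Part (i), applied to $A_1$, now gives
$$\mathcal I(A_2;C_1)<\mathcal I(T)\le\mathcal I(A_1;C_1).\qquad\square$$

## C SCOPE, ATTRIBUTION AND DISCUSSION

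**Remark C.1 (What is removed and what is borrowed).** Statement numbers in the left column refer to the source.

| Step in the source | Replacement here |
|---|---|
| Random sign codes, Hoeffding's inequality and exponentially separating kernels (Lemma A.3(b)) | One neighbor layer |
| Rotary encoding, induction on window sums, and collector layers that tile $[n]$ (Lemma A.9(a)) | The same layer, one path and one division |
| A second, multi-frequency encoding, a divisibility argument for its margin, and an error recursion over layers (Lemma A.9(b)) | No further argument |
| Rank arguments for kernels and recurrences, and a transfer lemma (Lemmas A.2, A.3(a), A.7, A.8) | One bottleneck lemma with two choices of $\Gamma$ |
| A row-by-row check of five gates | Three gates, for retrieval only |

The ideas in part (i) come from the source. So do the constructions in Proposition A.4(b,c) and in the last paragraph of the proof of Proposition A.3, up to small changes. Its Remark D.18 observes, after the theorem, that three gates suffice. We use that observation to organize the proof.

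The nearest precedent for our rescaling is the source's Lemma A.9(c), which halves the values counted twice by a cyclic hard-attention schedule. Our addition is that the multiplicities need only a lower bound, which positivity supplies for soft and causal attention as well.

**Remark C.2 (Several heads).** The source proves kernel-rank soundness for an arbitrary single-head kernel and for polynomial kernels with any number of heads. Definition 3.1 includes both, with the source's values of KRank, by using one feature space for all heads. For other finite-rank kernels, counting features in a single head would make the statement false. The kernel $\sigma(q,k)=q_1k_1$ has rank one, yet $N$ such heads solve $\mathrm{AR}_N$ on one-hot keys when head $h$ tests whether query and key both equal $h$.

**Remark C.3 (Logarithmic factors).** Theorem 1.1 is stated up to polylogarithmic factors, and we use that freedom. Our common aggregation construction costs $O(\log^3n)$. This matches the source's bound for causal softmax counting, while its separate cost table gives $O(1)$ or $O(\log n)$ for the other aggregation entries. We do not reprove those finer entries.

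The norm convention is not relaxed. Our matrices have norm at most $2$, as does the source's sigmoid value map. Our tokens have norm $O(\sqrt{\log n\,\log(n/\delta)})$, the order already used in its Lemma A.9(b).
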